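# Success Too Rare to Observe: Polynomial-Time LLM Evaluation from Weak Comparative Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

On a hard problem, the accuracy $\theta$ of an LLM can be exponentially small in the number $H$ of reasoning steps, and repeated sampling needs about $1/\theta$ attempts to tell it from zero. We prove that a weak ability to *compare* partial solutions removes this cost. Suppose that no single step raises the chance of success by more than a polynomial factor, and that a judge favors promising prefixes over much weaker rivals slightly more than half of the time, on average. Then $\theta$ can be estimated to relative error $\varepsilon$ with polynomially many calls, however small it is. The judge may be intransitive, may repeat its mistakes, and never reports a number. The estimator is unbiased for every judge, and it boosts the comparisons without using any correctness labels. It also yields the whole pass@$k$ curve and samples from the model conditioned on success. Finally, we determine which comparisons are needed. If a perfect judge can only compare prefixes that diverged within their last $d$ steps, the complexity of evaluation is $d^{(1+o(1))H/d}$, although $H$ comparisons with $d=1$ suffice to find a correct solution.

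## 1 Introduction

The problems that a model almost never solves matter for its evaluation. Whether its accuracy on such a problem is $10^{-5}$ or $10^{-15}$ decides whether additional test-time sampling will solve it (Brown et al., 2024). An evaluation with a thousand attempts will almost always report zero in both cases.

Dong et al. (2026) observed that a model which cannot produce a correct solution may still be able to say which of two solutions is better. They treat such verdicts as control variates and construct an estimator that attains the semiparametric efficiency bound of their design. In that design the verdicts have no influence on what the target model generates. With far fewer than $1/\theta$ attempts, the evaluator therefore still sees no success of the target model. This leaves a basic question open: *Is a weak generation-verification gap enough to measure an accuracy that is far too small to observe?*

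The answer is yes, provided that the judge is shown partial solutions. The starting point is a symmetry: in any population, a random member beats a random rival exactly half of the time. Requiring a win rate slightly above one half therefore thins out every population, whatever the judge does. A judge with a small advantage lets the most promising prefixes through. Repeating this test identifies the prefixes that deserve more generation effort, and importance weights undo the selection.

The paper makes three contributions.

1. **A Label-Free Boosting Method.** We convert raw verdicts into a branching sampler. Its accuracy estimate is unbiased and its expected cost is polynomial, for every model and judge (Section 3).

2. **Polynomial-Time Evaluation from a Weak Gap.** Under an average-case advantage $\gamma$, the estimate has small relative error at a cost that does not depend on $\theta$ (Theorem 4.4). The condition covers persistent errors and reward models with unknown monotone distortions. One consequence is an ordinal form of the Sinclair–Jerrum theorem: approximate counting reduces to weak comparison (Corollary 5.3).

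3. **The Exact Price of Local Comparisons.** We give upper and lower bounds with the same leading constant in the exponent (Theorem 4.8). Polynomial cost requires comparing prefixes that diverged $\Omega(H)$ steps earlier. Comparing complete solutions and alternative next steps leaves the cost exponential, even with a perfect judge.

### 1.1 Related Work

**Comparisons in LLM Evaluation.** Our question comes from Dong et al. (2026). Dorner et al. (2025) and Mani et al. (2025) establish limits on judge-based corrections to a sample mean. Chen et al. (2024) amplify a weak pairwise judge by tournaments among complete solutions, which requires a correct solution to be generated first.

**Value-Guided Sampling and Counting.** Sinclair and Jerrum (1989) turn counts that are accurate within a polynomial factor into a polynomial approximation scheme. Rohatgi et al. (2025) and Zhu and Lu (2026) develop related guarantees for LLMs with approximate value functions. The closest result is that of Golowich et al. (2026). They show that sequential Monte Carlo is efficient under step-level coverage and a $\chi^2$ or tail bound on the error of a numerical value function. All of these results use calibrated numbers. The conditions of Golowich et al. imply ours, and ours survives any strictly increasing distortion of the values (Proposition 5.1). When calibrated values are available, their polynomial is smaller.

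**Rare-Event Simulation and Boosting.** Splitting and Russian roulette are classical (Kahn and Harris, 1951; see also Aldous and Vazirani, 1994). Adaptive multilevel splitting (Cérou and Guyader, 2007) and quantile diffusion Monte Carlo (Webber et al., 2019) depend only on the ordering of a scalar score. The former is unbiased (Bréhier et al., 2016), and for diffusions with an ideal score its asymptotic relative variance is logarithmic in $1/\theta$ (Cérou et al., 2019). Our guarantee is nonasymptotic, and our judge need not arise from any ordering. Allocating effort inversely to rank is an idea of Hesselbo and Stinchcombe (1995). We also borrow boosting by filtering from Schapire (1990), and comparison against the surviving population from Yue and Joachims (2011).

## 2 Problem Set-up

Fix a problem. The target model writes a chain of $H$ steps from a countable set, with shorter chains padded. Let $S_h$ be the prefix of length $h$ and let $\pi_h$ be its law. The function $\phi(S_H)\in\{0,1\}$ records whether the final answer is correct. Define the accuracy and the *value* of a prefix by
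$$\theta=\mathbb E[\phi(S_H)],\qquad V(s)=\mathbb E[\phi(S_H)\mid S_h=s].$$
The evaluator does not know $V$. When $\theta>0$, write $\mathbb P^*$ for the law of the chain conditioned on success. Its marginals are $\pi_h^*(s)=\pi_h(s)V(s)/\theta$.

The mean of $N$ independent attempts has relative variance $(1-\theta)/(N\theta)$. We seek small relative error without the factor $1/\theta$.

**Definition 2.1 (Access Model).** The evaluator can make three kinds of calls.

- A *generation* draws the next step after a given prefix.
- A *check* returns $\phi(s)$ for a complete chain $s$.
- A *comparison* takes two prefixes $s,s'$ of equal length and declares $s$ the winner with probability $J(s,s')$.

Calls use independent randomness, and $J(s,s')+J(s',s)=1$.

Presenting the two prefixes in random order enforces the last identity. The judge may be the target model itself. It may also be deterministic on distinct prefixes, in which case repeating a question never corrects a mistake. For a distribution $\nu$ of rivals, put
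$$J(s,\nu)=\sum_{s'}\nu(s')J(s,s').$$

## 3 Method

The inputs are an integer $B\ge2$ and numbers $\kappa\ge1$, $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1)$. Section 4 explains their roles. Set
$$M=\Big\lceil\frac{32\kappa BH}{\varepsilon^2}\Big\rceil,\quad K=12H^2M,\quad T=\Big\lceil\frac2\gamma\ln(BK)\Big\rceil,\quad r=2\Big\lceil\frac1{\gamma^2}\ln\frac{8H^2T}{\varepsilon}\Big\rceil. \tag{3.1}$$

### 3.1 Splitting with Comparison Gates

**Definition 3.1 (Panels and Gates).** A *panel* is an $r$-tuple of prefixes of equal length. A prefix passes the panel if, when compared once with each member, it wins at least $(1+\gamma)r/2$ times. A *gate* is a possibly empty list of panels. A prefix passes the gate if it passes every panel in the list.

There is one gate $G_{h,j}$ for each $1\le j\le h\le H$. A *particle* is a pair $(s,\ell)$ of a prefix and an integer *level*. Its weight is $B^{-\ell}$.

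> **Algorithm 1: One Run with Given Gates**
>
> 1. Start with the single particle $(\emptyset,0)$.
> 2. For $h=1,\dots,H$:
>    - **(Overflow)** If there are more than $K$ particles, choose one with probability proportional to its weight and complete it by ordinary generation. Stop and return its $\phi$-value times the total weight of the particles.
>    - **(Splitting)** Replace each particle $(s,\ell)$ by $B$ children. Each child appends an independently generated step to $s$ and starts at level $j=\ell+1$.
>    - **(Gates)** A child at level $j\ge1$ is tested at $G_{h,j}$. If it passes, it stays at level $j$. If it fails, it is deleted with probability $1-1/B$; otherwise it moves to level $j-1$, where this rule is applied again. A child at level $0$ stays.
> 3. Return $\sum_{(s,\ell)}B^{-\ell}\phi(s)$, summed over the remaining particles.

### 3.2 Boosted Estimator

The gates are fitted so that few particles occupy each level. Whenever a level appears crowded, we draw a new panel from the prefixes that currently occupy it.

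> **Algorithm 2: Comparison Boosting**
>
> 1. Start with all gates empty.
> 2. For $h=1,\dots,H$, and for $j=h,h-1,\dots,1$, repeat the following round $T$ times:
>    - **(Trials)** Perform $rBK/2$ independent trials. A trial runs Algorithm 1 through step $h$ with the current gates, and fails immediately if the run overflows. Otherwise, let $N\le BK$ be the number of particles at level $j$. With probability $N/(BK)$, the trial succeeds and outputs the prefix of one of them, chosen uniformly.
>    - **(Update)** If at least $r$ trials succeed, append the first $r$ outputs to $G_{h,j}$ as a panel.
> 3. Run Algorithm 1 independently $M$ times with the fitted gates, obtaining $\Theta_1,\dots,\Theta_M$.
> 4. **Output** $\hat\theta=M^{-1}\sum_i\Theta_i$.

**Remark 3.2.** The fitting stage never calls $\phi$. This matters in our regime, where a regression on ordinary rollouts would have no positive examples. The gates are fitted independently of the final runs, as a nuisance function is under sample splitting.

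## 4 Theoretical Analysis

We first prove that a weak judge suffices for accurate evaluation. We then determine what is lost when the judge can only compare closely related prefixes.

### 4.1 Relative-Error Guarantee

**Assumption 4.1 (Step Coverage).** We have $\theta>0$ and
$$\mathbb P^*\big(V(S_h)>B\,V(S_{h-1})\text{ for some }h\big)\le\zeta.$$

**Assumption 4.2 (Weak Gap with Parameters $(\kappa,\gamma,\beta)$).** For every $h$, every $\lambda\ge1$ and every probability distribution $\nu\le\lambda\pi_h$,
$$\pi_h^*\Big\{s:\ V(s)\ge\kappa\lambda\theta\ \text{ and }\ J(s,\nu)<\tfrac12+\gamma\Big\}\le\beta.$$

**Remark 4.3.** Assumption 4.1 is a tail form of the action-level coverage used by Rohatgi et al. (2025) and Golowich et al. (2026). It excludes success that hinges on one extremely improbable step, which no judge can help to generate. It allows $\theta$ to be as small as $B^{-H}$.

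In Assumption 4.2, the rivals drawn from $\nu$ have mean value at most $\lambda\theta$. A prefix worth $\kappa$ times that bound should beat them slightly more than half of the time. The requirement is an average over rivals, and a $\beta$ fraction of the successful prefixes is exempt from it.

**Theorem 4.4 (Weak Comparisons Give Strong Evaluation).**

(i) *For every model and judge, $\mathbb E[\hat\theta\mid\text{gates}]=\theta$. In expectation, Algorithm 2 uses*
$$O\Big(\frac{\kappa BH^2}{\varepsilon^2}\Big)\text{ checks},\qquad \tilde O\Big(\frac{\kappa B^3H^7}{\gamma^3\varepsilon^2}\Big)\text{ generations},\qquad \tilde O\Big(\frac{\kappa B^3H^8}{\gamma^6\varepsilon^2}\Big)\text{ comparisons}.$$
*The notation $\tilde O$ hides only powers of $\log(\kappa BH/(\gamma\varepsilon))$.*

(ii) *Under Assumptions 4.1 and 4.2,*
$$\mathbb E\,\big|\hat\theta/\theta-1\big|\le\bar\varepsilon:=\varepsilon+2\zeta+2H^2T\beta .$$

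**Remark 4.5.** For every judge, Markov's inequality makes $\alpha\hat\theta$ a lower confidence bound at level $1-\alpha$. Under the assumptions, the median of $O(\log(1/\alpha))$ independent repetitions is within $4\bar\varepsilon\theta$ of $\theta$ with probability at least $1-\alpha$. Averaging per-problem estimates over a fixed benchmark preserves both unbiasedness and the bound in (ii).

The factor $\kappa/\varepsilon^2$ is unavoidable. When $\theta>1/\kappa$, Assumption 4.2 is vacuous and the judge may be a coin, so the task includes estimating a Bernoulli mean of order $1/\kappa$. We make no optimality claim for the powers of $H$, $B$ and $\gamma$.

**Corollary 4.6 (Pass@$k$ and Conditional Sampling).** *Let $p_k(x)=1-(1-\min\{x,1\})^k$. Under Assumptions 4.1 and 4.2,*
$$\mathbb E\,\sup_{k\ge1}\big|p_k(\hat\theta)/p_k(\theta)-1\big|\le\bar\varepsilon.$$
*Moreover, select a correct chain from the final runs with probability proportional to its contribution to $\hat\theta$, and report failure if $\hat\theta=0$. The result is within total variation distance $\bar\varepsilon$ of $\pi_H^*$.*

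### 4.2 The Price of Local Comparisons

Algorithm 2 compares prefixes from independent runs. A more familiar protocol compares alternative continuations of a common prefix. We study it in the *fair-bit model*, where the steps are independent uniform bits and $\phi:\{0,1\}^H\to\{0,1\}$ is arbitrary. In this model, Assumption 4.1 holds with $B=2$ and $\zeta=0$ whenever $\theta>0$.

**Definition 4.7 (Reach).** A *perfect judge* always chooses the prefix of larger value, and breaks ties arbitrarily. With *reach $d$*, it may be asked about two prefixes of equal length that differ only in their last $d$ steps, or about any two complete chains.

Let $Q(H,d)$ be the least worst-case number of checks and comparisons with which a randomized algorithm can output a number in $[\theta/2,2\theta]$ with probability at least $2/3$, for every $\phi$ and every perfect judge of reach $d$. The algorithm may query strings of its own choice.

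**Theorem 4.8 (Complexity at Every Reach).** *There is an absolute constant $C$ such that, for all integers $1\le d\le H$ and $a\ge1$,*
$$\frac1{6(H+1)}\left(\frac{a+1}{e\,(\log_2(a+1)+5)}\right)^{\lfloor H/(d+a)\rfloor}\le Q(H,d)\le CH^4(d+1)^{\lceil H/d\rceil}.$$
*Hence $Q(H,d)=2^{\Theta(H)}$ for fixed $d$. If $d\to\infty$ and $H/d\to\infty$, then*
$$\ln Q(H,d)=(1+o(1))\,\frac Hd\ln d .$$
*In particular, $Q(H,d(H))$ is polynomially bounded if and only if $d(H)=\Omega(H)$.*

**Remark 4.9.** If $\theta>0$, a perfect judge of reach $1$ finds a correct chain in $H$ comparisons, by always moving to the better child. With that judge, solving the problem takes linear time, while measuring how often the model solves it takes exponential time.

## 5 Examples

### 5.1 Judges with a Weak Gap

**Proposition 5.1.** *Let $\theta>0$.*

(a) **Noisy, coarse judges.** *Let $\kappa_0\ge1$ and $\gamma\le1/4$. Suppose $J(s,s')\ge\frac12+2\gamma$ whenever $V(s)>\kappa_0V(s')$. Then the weak gap holds with parameters $(\kappa_0/\gamma,\gamma,0)$.*

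(b) **Uncalibrated scores.** *Suppose the judge prefers the larger score $R(s)$ and breaks ties by a fair coin. Suppose there are nondecreasing functions $f_h\ge0$, unknown to the evaluator, such that $\hat\pi_h=\pi_h\cdot(f_h\circ R)$ is a probability distribution. Then for every $\kappa\ge1$ the weak gap holds with $\gamma=1/4$ and*
$$\beta=\max_h\pi^*_h\{\pi_h^*/\hat\pi_h>\kappa/4\}\le\frac4\kappa\max_h\big(1+\chi^2(\pi_h^*\,\|\,\hat\pi_h)\big).$$

(c) **Persistent errors.** *Suppose $J_0$ has a weak gap with parameters $(\kappa,2\gamma,0)$, Assumption 4.1 holds with $\zeta=0$, and every step has conditional probability at most $p\le1/(4B^4)$. Draw one verdict from $J_0$ independently for each unordered pair of distinct prefixes, and freeze it. The frozen judge has a weak gap with parameters $(\kappa,\gamma,\beta)$, where $\mathbb E\beta\le3B^2\sqrt p/\gamma^2$.*

**Remark 5.2.** By (b), a process reward model is sufficient as soon as *some* monotone recalibration of it has polynomial $\chi^2$ error. The evaluator never has to find that recalibration. By (a) and (c), when steps have enough entropy, Theorem 4.4 applies to a judge that is permanently wrong on a random $49\%$ of the pairs.

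**Corollary 5.3 (Counting from Comparing).** *Let $W\subseteq\{0,1\}^H$ be given by a membership oracle, and let $\#(s)$ count the elements of $W$ with prefix $s$. Suppose a comparator on prefixes of equal length chooses $s$ over $s'$ with probability at least $\frac12+2\gamma$ whenever $\#(s)>\kappa_0\#(s')$. Then $|W|$ can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in time $\mathrm{poly}(H,\kappa_0,1/\gamma,1/\varepsilon)$.*

### 5.2 A Faster Estimator for Reliable Judges

If the judge makes no errors on well-separated pairs, the fitting stage can be skipped. Fix $n\ge1$ and $u\in(0,\theta]$, and start with the empty prefix at weight $1$. At each step, compare every pair of current particles once and set
$$R_i=w_i+\sum_{j\text{ beats }i}w_j,$$
where $w_i$ is the weight of particle $i$. Give particle $i$ an independent $\mathrm{Poisson}(nw_i/(R_i+u))$ number of children. Each child appends a generated step and has weight $(R_i+u)/n$. After $H$ steps, return $\tilde\theta=\sum_iw_i\phi(s_i)$.

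**Proposition 5.4.** *For every judge, $\tilde\theta$ is unbiased and uses at most $nH(1+2\ln(1+1/u))$ generations in expectation. Suppose Assumption 4.1 holds with $\zeta=0$, and $J(s,s')=1$ whenever $V(s)>\kappa_0V(s')$, where $\kappa_0\ge1$. Then $n\ge4\kappa_0BH/\varepsilon^2$ gives $\operatorname{Var}(\tilde\theta)\le\varepsilon^2\theta^2$.*

Under these assumptions $\theta\ge B^{-H}$, so $u=B^{-H}$ is always a valid choice.

## 6 Conclusion

Under step coverage, a slight average advantage in comparing partial solutions is enough to measure exponentially small accuracy in polynomial time. The comparisons must extend to chains that diverged long before, and Theorem 4.8 gives the cost of every shorter reach.

The results are theoretical. The polynomial for general weak judges is large, the method must be able to resume generation from a prefix, and we have not tested whether current LLM judges satisfy Assumption 4.2. The method controls the error caused by decoding randomness on given problems. Uncertainty from the choice of benchmark problems remains.

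## Impact Statement

Measuring rare successes can reveal capabilities, including hazardous ones, that ordinary sampling misses. The same procedure also elicits those successes, which should be considered when it is applied to harmful tasks.

## A Omitted Proofs

**Notation.** The *unrestricted process* is Algorithm 1 without the overflow rule. We couple it with the actual run so that the two agree until an overflow occurs.

For fixed gates, the *tagged chain* $(S_h,L_h)_{h\le H}$ follows one ordinary generation $S$. It has $L_0=0$. At step $h$ it starts at level $L_{h-1}+1$ and descends through the gates as in Algorithm 1, but it is never deleted. The level at which it stops is $L_h$.

**Preliminaries.** Let $X$ be binomial with $n$ trials and mean $m$. We use the Chernoff bounds $\mathbb P(X\ge2m')\le e^{-m'/3}$ for $m'\ge m$, and $\mathbb P(X\le m/2)\le e^{-m/8}$. We also use Hoeffding's bound $\mathbb P(X\le m-nt)\le e^{-2nt^2}$. Since $\gamma\le1/2$ and $T\ge2/\gamma$, the choices (3.1) give
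$$e^{-r/4}\le e^{-r/6}\le e^{-r\gamma^2/2}\le\frac{\varepsilon}{8H^2T}\le\frac\gamma6. \tag{A.1}$$

### A.1 Proof of Theorem 4.4

**Proof sketch.** By symmetry, each panel reduces the expected occupancy of its level by a fixed fraction, so the population stays small for every judge. A panel is almost never drawn unless its level is crowded. The occupants of a crowded level form a distribution to which the weak gap applies. Consequently, on most successful chains, weight times value never exceeds $\kappa B\theta$. These chains contribute a small second moment, and the others contribute a small mean.

**Step 1: Unbiasedness and domination.** Fix the gates. A child of $(s,\ell)$ whose verdicts send it to level $j$ survives with probability $B^{-(\ell+1-j)}$. There are $B$ children, and
$$B\cdot B^{-(\ell+1-j)}\cdot B^{-j}=B^{-\ell}.$$
By induction on $h$, for every nonnegative function $f$ of a particle's history of prefixes and levels, the unrestricted process satisfies
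$$\mathbb E\sum_{(s,\ell)\text{ after step }h}B^{-\ell}f(\text{history})=\mathbb E f\big((S_i,L_i)_{i\le h}\big). \tag{A.2}$$

The same one-step calculation, together with $\mathbb E[V(S_h)\mid S_{h-1}]=V(S_{h-1})$, shows that $\sum B^{-\ell}V(s)$ is a martingale starting at $\theta$. At an overflow, the conditional mean of the returned number equals the current value of this martingale. Hence $\mathbb E[\Theta_i\mid\text{gates}]=\theta$.

Let $\mu_{h,j}(s)$ be the expected number of particles equal to $(s,j)$ after step $h$, counting none if the run has already stopped by overflow. By (A.2),
$$\mu_{h,j}\le B^j\pi_h. \tag{A.3}$$
For $j\ge1$, this measure depends only on the gates of earlier steps and on the gates $G_{h,j'}$ with $j'\ge j$. It therefore does not change after $G_{h,j}$ has been fitted.

**Step 2: One fitting round.** Consider a round for $G_{h,j}$, and condition on all earlier fitting. Write $\mu$ for the current $\mu_{h,j}$, and $c\le BK$ for its total mass. If $c=0$, no trial succeeds. Otherwise put $\nu=\mu/c$.

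A trial outputs $s$ with probability $\mu(s)/(BK)$. The number of successes is thus binomial with mean $rc/2$. Given which trials succeed, their outputs are independent with law $\nu$. This gives three facts:

- Conditional on being appended, the panel has law $\nu^{\otimes r}$.
- If $c<1$, a panel is appended with probability at most $e^{-r/6}$.
- If $c>4$, a panel is appended with probability at least $1-e^{-r/4}$.

Appending a panel multiplies $\mu(s)$ by the probability that $s$ passes it. Let $s\sim\nu$ be independent of the panel. Its expected number of wins is $r/2$, because $J(s,s')+J(s',s)=1$. By Markov's inequality, it passes with probability at most $1/(1+\gamma)\le1-2\gamma/3$. The new mass $c'$ therefore satisfies $c'\le c$ always, and by (A.1),
$$\mathbb E c'\le c\,(1-2\gamma/3+e^{-r/4})\le c\,(1-\gamma/2)\qquad\text{if }c>4.$$

**Step 3: Population and cost.** Let $c_t$ be the mass after $t$ rounds for this gate. The sequence is nonincreasing, so Step 2 gives
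$$\mathbb E\big[c_T\mathbf 1\{c_T>4\}\big]\le(1-\gamma/2)^TBK\le1.$$
Thus $\mathbb Ec_T\le5$. By (A.3), level $0$ has expected occupancy at most $1$. Averaging over the fit, the expected population after step $h$ is at most $1+5h$, where stopped runs count as zero. Markov's inequality then gives
$$\mathbb P(\text{overflow})\le\sum_{h=1}^{H-1}\frac{1+5h}{K}\le\frac{3H^2}{K}=\frac1{4M}. \tag{A.4}$$

In expectation, a final run makes $O(BH^2)$ generations and $O(H)$ checks. The generation bound also holds for a trial at step $h$, since the gates of all earlier steps are already final. There are at most $H^2T\cdot rBK/2$ trials and $M$ final runs. Each child takes part in at most $HTr$ comparisons. Substituting (3.1) proves (i).

**Step 4: Successful chains have small weight.** Put $\Lambda=\kappa B\theta$. Call a history *light* if weight times value is at most $\Lambda$ after each of its steps. Draw $S\sim\mathbb P^*$ independently of the fit. We claim that
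$$\mathbb P(\text{the tagged chain is not light})\le\delta:=\zeta+H^2T\beta+\varepsilon/8. \tag{A.5}$$

For the analysis, test $S_h$ against every panel of step $h$, whether or not it reaches that panel's gate. Call a fitting round for $G_{h,j}$ *bad* if it appends a panel that $S_h$ fails and $V(S_h)\ge\kappa B^j\theta$. Condition on the fitting before this round, and use the notation of Step 2.

- If $c<1$, the round is bad with probability at most $e^{-r/6}$.
- If $c\ge1$, then (A.3) gives $\nu\le B^j\pi_h$. By Assumption 4.2, outside an event of probability $\beta$, the inequality $V(S_h)\ge\kappa B^j\theta$ implies $J(S_h,\nu)\ge\frac12+\gamma$. Given $S_h$ and the event that a panel is appended, the $r$ verdicts are independent Bernoulli variables with mean $J(S_h,\nu)$. By Hoeffding's bound, the round is bad with probability at most $\beta+e^{-r\gamma^2/2}$.

There are at most $H^2T$ rounds. By (A.1) and Assumption 4.1, with probability at least $1-\delta$ no round is bad and $V(S_h)\le BV(S_{h-1})$ for all $h$.

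On this event we prove lightness by induction. Initially $V(S_0)=\theta\le\Lambda$. If $L_h=L_{h-1}+1$, then
$$B^{-L_h}V(S_h)\le B^{-L_{h-1}}V(S_{h-1})\le\Lambda.$$
Otherwise $S_h$ failed $G_{h,L_h+1}$. Since no round is bad, $V(S_h)<\kappa B^{L_h+1}\theta=\Lambda B^{L_h}$. This proves (A.5).

**Step 5: Second moment of the light particles.** Fix the gates. In the unrestricted process, let $Z_h$ be the sum of $B^{-\ell}V(s)$ over the particles after step $h$ whose histories are light. Then $Z_0=\theta$.

Given the first $h-1$ steps, $Z_h$ is a sum of independent terms in $[0,\Lambda]$, one for each child of a light particle. Its conditional mean is at most $Z_{h-1}$, so its conditional variance is at most $\Lambda Z_{h-1}$. Hence $\mathbb EZ_h\le\theta$ and $\mathbb EZ_h^2\le\mathbb EZ_{h-1}^2+\Lambda\theta$. For every choice of gates,
$$\mathbb E[Z_H^2\mid\text{gates}]\le\theta^2+H\Lambda\theta\le\sigma^2\theta^2,\qquad\sigma^2:=2\kappa BH. \tag{A.6}$$
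Averaging (A.2) over the fit and using (A.5) gives
$$\mathbb EZ_H=\mathbb E\big[\phi(S_H)\mathbf 1\{\text{the tagged chain is light}\}\big]\ge(1-\delta)\theta .$$

**Step 6: Conclusion.** For a final run with output $\Theta$, put $Y=Z_H\mathbf 1\{\text{no overflow}\}$. Then $0\le Y\le\Theta$. By Cauchy–Schwarz, (A.4) and (A.6),
$$\theta-\mathbb EY\le\delta\theta+\frac{\sigma\theta}{2\sqrt M}.$$
Let $\bar Y$ be the average of $Y$ over the $M$ final runs, and let $y=\mathbb E[Y\mid\text{gates}]\le\theta$. Then
$$|\hat\theta-\theta|\le(\hat\theta-\bar Y)+|\bar Y-y|+(\theta-y).$$
The first and third terms each have mean $\theta-\mathbb EY$. The runs are independent given the gates, so by (A.6) the middle term has mean at most $\sigma\theta/\sqrt M$. Since $\sigma/\sqrt M\le\varepsilon/4$,
$$\mathbb E|\hat\theta/\theta-1|\le2\delta+\varepsilon/2\le\bar\varepsilon.\qquad\blacksquare$$

### A.2 Proof of Corollary 4.6

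The function $p_k$ is concave and nondecreasing on $[0,\infty)$, and $p_k(0)=0$. Thus $p_k(\hat\theta)/p_k(\theta)$ lies between $1$ and $\hat\theta/\theta$ for every $k$. This proves the first claim.

For a set $A$ of chains, let $\hat\theta(A)$ be their contribution to $\hat\theta$. Step 1 above, applied to $\phi\mathbf 1_A$, gives $\mathbb E\hat\theta(A)=\theta\pi_H^*(A)$. Therefore
$$\pi_H^*(A)-\mathbb P(\text{output}\in A)=\mathbb E\Big[\frac{\hat\theta(A)}{\hat\theta}\Big(\frac{\hat\theta}\theta-1\Big);\ \hat\theta>0\Big]\le\bar\varepsilon.$$
Taking the supremum over $A$ proves the second claim. $\blacksquare$

### A.3 Proof of Theorem 4.8

**Proof sketch.** For the lower bound, we construct a family of answer keys on which a single local comparison rule is always correct, so its verdicts carry no information. We then hide most of the success probability in a region that few checks can find. For the upper bound, we sort all continuations within a block of $d$ steps and sample one inversely to its rank. This combines the path estimator of Knuth (1975) with geometric rounding of the kind used by Gopalan et al. (2011).

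**Step 1: A perfect judge that reveals nothing.** Let $m=\lfloor H/(d+a)\rfloor$. The lower bound is trivial if $m=0$, so assume $m\ge1$. Divide the chain into $m$ blocks, each with $a$ active bits followed by $d$ idle bits. Any remaining bits are idle.

Let $N_i\in\{0,\dots,a\}$ be the length of the initial run of ones among the active bits of block $i$. These variables are independent, and $\mathbb P(N_i\ge x)=2^{-x}$ for integers $0\le x\le a$. We consider only answer keys that are coordinatewise nondecreasing functions of $N=(N_1,\dots,N_m)$.

Take two incomplete prefixes that differ only in their last $d$ positions. Those positions contain active bits from at most one block. If they contain none, the two values are equal. Otherwise let $i$ be that block. Earlier blocks agree on their active bits, and later blocks have not started.

The judge chooses the prefix with the longer initial run of ones in block $i$ so far. If the runs differ, the shorter one has already ended, so this choice has weakly larger value. If they are equal, the two conditional laws of $N$ coincide. With a fixed rule for ties, this judge is perfect for every answer key in the family, and its verdicts do not depend on the key.

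On complete chains, let the judge compare $\phi$-values, again with a fixed rule for ties. Two checks simulate such a comparison. An algorithm with $q$ queries can therefore be simulated on this family with $2q$ checks.

**Step 2: Hiding the success probability.** Write $|x|=\sum_ix_i$. For some integer $b$, the set $\Omega=\{x\in\{0,\dots,a\}^m:|x|=b\}$ has at least $(a+1)^m/(H+1)$ elements. Put $\Delta=\lceil m\log_2(a+1)\rceil+3$, and define
$$\phi_0=\mathbf 1\{|N|\ge b+\Delta\},\qquad\phi_x=\max\big(\phi_0,\mathbf 1\{N\ge x\}\big)\quad(x\in\Omega).$$
All these keys are nondecreasing in $N$. Since $\mathbb P(N=n)\le2^{-|n|}$, their accuracies satisfy
$$\theta_0\le(a+1)^m2^{-b-\Delta}\le2^{-b}/8,\qquad\theta_x\ge2^{-b}.$$
No output is acceptable for both $\phi_0$ and $\phi_x$.

A check of a chain with $N=n$ distinguishes $\phi_x$ from $\phi_0$ only if $n-x$ is a nonnegative integer vector whose sum is less than $\Delta$. The number of such $x$ is at most
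$$\binom{\Delta+m}{m}\le\Big(\frac{e(\Delta+m)}m\Big)^m\le\big(e(\log_2(a+1)+5)\big)^m=:F.$$

Run the algorithm on $\phi_0$ and on $\phi_x$ with the same random bits. The outputs must differ with probability at least $1/3$. They can differ only if the run on $\phi_0$ makes a distinguishing check. Averaging over $x\in\Omega$ gives $2qF/|\Omega|\ge1/3$, which is the lower bound.

**Step 3: Compressing a sorted list.** Put $\eta=1/(10H)$. Consider $2^t$ slots filled with prefixes in nonincreasing order of value. Define $g_0=0$ and
$$g_{i+1}=\min\{2^t,\ \lfloor(1+\eta)g_i\rfloor+1\},$$
until $2^t$ is reached. Fill the slots $g_i+1,\dots,g_{i+1}$ with the prefix from slot $g_{i+1}$.

The new list is sorted and has $O(Ht)$ distinct prefixes, which we store with their multiplicities. If $n$ slots had value above some threshold, the new number is the largest $g_i\le n$. It lies in $[n/(1+\eta),n]$. Integrating over thresholds shows that the mean value is multiplied by a factor in $[(1+\eta)^{-1},1]$.

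**Step 4: Sampling block by block.** Start from a prefix $s$ in a single slot. Repeat the following $t\le d$ times: replace each slot by its two children, sort, and compress. All prefixes involved extend $s$, so every comparison is within reach. Merge sort on the distinct prefixes is correct even with arbitrary ties, and uses $O(H^3)$ comparisons per step.

The final slots have values $v_1\ge\dots\ge v_{2^t}$ with mean $\bar v\in[(1+\eta)^{-t}V(s),V(s)]$. Let $A_t=\sum_{i\le2^t}1/i\le t+1$. Select slot $i$ with probability $1/(iA_t)$, and record the factor $\omega=iA_t/2^t$. Since $iv_i\le2^t\bar v$,
$$\mathbb E[\omega v_i]=\bar v,\qquad\omega v_i\le(d+1)V(s).$$

Start from the empty prefix and apply this procedure to $\lceil H/d\rceil$ consecutive blocks, continuing each time from the selected prefix. Let $X$ be the product of the recorded factors and the final $\phi$-value. Then
$$0.9\,\theta\le(1+\eta)^{-H}\theta\le\mathbb EX\le\theta,\qquad0\le X\le(d+1)^{\lceil H/d\rceil}\theta.$$
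Thus $\operatorname{Var}X\le(d+1)^{\lceil H/d\rceil}\theta^2$. By Chebyshev's inequality, the average of $20(d+1)^{\lceil H/d\rceil}$ independent copies is within $0.4\,\theta$ of $\mathbb EX$ with probability at least $2/3$. Each copy costs $O(H^4)$ queries. This proves the upper bound.

**Step 5: Asymptotics.** For fixed $d$, take $a=63$, which makes the base in the lower bound exceed $2$. If $d\to\infty$ and $H/d\to\infty$, take $a=\lceil d/\ln d\rceil$. In this regime $\ln H=o((H/d)\ln d)$, so both bounds have logarithm $(1+o(1))(H/d)\ln d$.

If $H/d$ is bounded, the upper bound is polynomial. If it is unbounded, some subsequence falls into one of the two preceding cases, and $\ln Q/\ln H\to\infty$ along it. $\blacksquare$

### A.4 Proofs of Proposition 5.1 and Corollary 5.3

Fix $h$, $\lambda$ and $\nu\le\lambda\pi_h$. Only prefixes $s$ with $V(s)\ge\kappa\lambda\theta$ need to be considered.

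**Part (a).** The mean of $V$ under $\nu$ is at most $\lambda\theta$. By Markov's inequality,
$$\nu\{s':V(s')\ge V(s)/\kappa_0\}\le\kappa_0/\kappa=\gamma.$$
Hence $J(s,\nu)\ge(1-\gamma)(\frac12+2\gamma)\ge\frac12+\gamma$.

**Part (b).** Write $f=f_h\circ R$. A rival can beat $s$ only if $f(s')\ge f(s)$. Since $f$ has mean $1$ under $\pi_h$, Markov's inequality gives $1-J(s,\nu)\le\lambda/f(s)$. If $J(s,\nu)<3/4$, then $f(s)<4\lambda$, and so
$$\frac{\pi_h^*(s)}{\hat\pi_h(s)}=\frac{V(s)}{\theta f(s)}>\frac\kappa4.$$
This ratio has mean $1+\chi^2(\pi_h^*\|\hat\pi_h)$ under $\pi_h^*$. A second use of Markov's inequality gives the stated bound on $\beta$.

**Part (c).** Let $J$ be the frozen judge and put $D=J-J_0$. The kernel $D$ is antisymmetric and bounded by $1$. Its entries have mean zero and are independent across unordered pairs. Let $\rho_h$ be its operator norm on $L^2(\pi_h)$. Bounding the norm by the trace of $(D^{\mathsf T}D)^2$ gives
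$$\rho_h^4\le\sum_{s_1,\dots,s_4}D(s_1,s_2)D(s_3,s_2)D(s_3,s_4)D(s_1,s_4)\prod_{i=1}^4\pi_h(s_i).$$
A term has expectation zero unless $s_1=s_3$ or $s_2=s_4$. Every prefix of length $h$ has probability at most $p^h$, so $\mathbb E\rho_h^4\le2p^h$.

Since $\zeta=0$, we have $V\le B^h\theta$ on the support of $\pi_h$. Thus $\pi^*_h\le B^h\pi_h$, and only $\lambda\le B^h$ matters. The density of $\nu$ has squared $L^2(\pi_h)$ norm at most $\lambda$. Simultaneously for all such $\nu$,
$$\pi_h^*\{s:|J(s,\nu)-J_0(s,\nu)|>\gamma\}\le B^{2h}\rho_h^2/\gamma^2.$$
Let $\beta$ be the sum of the right side over $h\ge1$. Since $B^2\sqrt p\le1/2$,
$$\mathbb E\beta\le\frac{\sqrt2}{\gamma^2}\sum_{h\ge1}(B^2\sqrt p)^h\le\frac{3B^2\sqrt p}{\gamma^2}.$$

**Corollary 5.3.** Use the fair-bit model with $\phi=\mathbf 1_W$, so that $V(s)=2^{h-H}\#(s)$ and $|W|=2^H\theta$. If $W$ is empty, the estimate is zero. Otherwise part (a) and Theorem 4.4 apply with $B=2$ and $\zeta=\beta=0$. Run Algorithm 2 with accuracy $\varepsilon/8$, and stop it after eight times the bound on its expected cost. By Markov's inequality, an early stop and a relative error above $\varepsilon$ each have probability at most $1/8$. $\blacksquare$

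### A.5 Proof of Proposition 5.4

The children of particle $i$ have expected total weight $w_i$. Hence $W=\sum_iw_i$ and $Z=\sum_iw_iV(s_i)$ are martingales, with means $1$ and $\theta$. This proves unbiasedness.

**Step 1: Cost.** We use a tournament inequality of the kind found in Alon et al. (2015). Let $W_x$ be the total weight of the particles with $R_i\le x$. Every pair of these particles has a winner, so
$$W_x^2/2\le\sum_{i:R_i\le x}w_iR_i\le xW_x.$$
Thus $W_x\le\min\{2x,W\}$, and
$$\sum_i\frac{w_i}{R_i+u}=\int_0^\infty\frac{W_x}{(x+u)^2}\,dx\le1+2\ln(1+W/u).$$
The conditional expected number of children is $n$ times the left side. Jensen's inequality and summation over the $H$ steps give the cost bound.

**Step 2: Variance.** If $j$ beats $i$, then $V(s_i)\le\kappa_0V(s_j)$. Therefore $(R_i+u)V(s_i)\le\kappa_0Z+\theta$. By step coverage, the value of a child of $s_i$ has second moment at most $BV(s_i)^2$. The variance formula for compound Poisson sums gives, for the next value $Z'$ of the martingale,
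$$\operatorname{Var}(Z'\mid\text{particles, verdicts})\le\frac Bn\sum_iw_i(R_i+u)V(s_i)^2\le\frac Bn(\kappa_0Z^2+\theta Z).$$
Since $\mathbb E[\theta Z]=\theta^2\le\mathbb EZ^2$, each step multiplies the second moment by at most $1+2\kappa_0B/n$. It follows that
$$\operatorname{Var}(\tilde\theta)/\theta^2\le e^{2\kappa_0BH/n}-1\le e^{\varepsilon^2/2}-1\le\varepsilon^2.\qquad\blacksquare$$
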